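\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}

\def\convinlaw{\stackrel{{\cal L}}{\Longrightarrow}}
\def\convinp{\stackrel{P}{\longrightarrow}}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\BB{\mathcal B}
\def\eps{\varepsilon}
\DeclareMathOperator{\Capa}{cap}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}[section]

\title{Skip-sampling with rough spectra:\\ the arithmetic of the subsample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skip-sampling estimates the distribution of a periodogram statistic, based on $T$ observations, by recomputing it on lattices of $b$ Fourier frequencies. We show that for a rough spectral density its validity depends on the divisibility properties of $b$. Our setting is that of tri-spectrum free spectral means of linear time series with four moments, with $b\to\infty$ and $b\le T^{1-\eps}$. The sets of subsample sizes on which the method can fail simultaneously are characterized by the vanishing of a `divisor capacity'. It follows that no rule confined to a prescribed range $b=T^{\beta+o(1)}$, even a data-driven one, is consistent for all Gaussian series with a continuous positive spectral density. A random choice made independently of the data can be consistent on this class only if the number of prime factors of $b$ is bounded in probability. A suitably drawn random prime is consistent for every square-integrable spectral density. For nonrandom $b$, the autocovariance condition $\sum k^r|\gamma_k|<\infty$ guarantees consistency exactly when $r\ge1/2$.
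\end{abstract}

\section{Introduction}

Politis and Romano (1994) showed that subsampling a strongly mixing time series by blocks requires little of the block size $b$: once the statistic has a limit law, any sequence with $b\to\infty$ and $b/T\to0$ will do at the usual $\sqrt T$ rate. In the frequency domain, Franke and H\"ardle (1992) and Dahlhaus and Janas (1996) developed bootstraps based on the near independence of periodogram ordinates.

McElroy and Politis (2022) joined these two lines of work. Their {\it skip-sampling} method splits the Fourier frequencies into interlaced lattices of $b$ points, and recomputes the statistic on each lattice. For spectral means and ratio statistics whose limit law is free of the tri-spectrum, they proved that the resulting variance estimator is consistent. They required $b=o(\sqrt T)$, a covariance condition on the squared skip-sample statistics, and a cumulant condition, their Assumption (B). For a Gaussian series the latter reads $\sum|k\gamma_k|<\infty$, so the spectral density $f$ must be continuously differentiable.

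The related orthogonal samples of Subba Rao (2018) were studied under cumulant conditions of the same kind. The hybrid methods of Meyer et al.\ (2020), Bera et al.\ (2025) and Rademacher et al.\ (2026) take their subsamples in time or space. We know of no earlier result showing how much smoothness skip-sampling needs, or whether a good choice of $b$ can make up for its absence.

We answer both questions for linear processes with four moments. With nonrandom $b$, the weight $|k|$ can be lowered to $|k|^{1/2}$, and to no smaller power. Without smoothness, the problem becomes one of number theory, because a lattice of $b$ frequencies cannot distinguish lag zero from the multiples of $b$. For $b\to\infty$ and $b\le T^{1-\eps}$, our main theorem characterizes the sets of subsample sizes that can all be spoiled by one spectral density. It has three notable consequences.
\begin{enumerate}
\item Fix a range of candidates of the form $b=T^{\beta+o(1)}$. For a Gaussian series with a generic continuous positive $f$, the variance estimators of {\it all} the candidates diverge together along a subsequence. Hence no data-driven selection can help. Block subsampling is consistent for these same series.
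\item Suppose $b$ is drawn independently of the data, and skip-sampling is consistent for all Gaussian series with continuous positive $f$. Then $b$ must be {\it almost prime}: its number of prime factors is bounded in probability.
\item Draw a prime $p\in[T^\alpha,T^\beta]$, where $0<\alpha<\beta<1$, with probability proportional to $(\log p)/p$. Then skip-sampling with $b=p$ is consistent, in the tri-spectrum free case, for every square-integrable $f$.
\end{enumerate}

Several of our ingredients come from other subjects. The sensitivity of Riemann sums to divisibility goes back to Jessen (1934) and Rudin (1964). Using a random prime number of nodes against aliasing is an idea of Bakhvalov (1961) in numerical integration; see Kritzer et al.\ (2019), who draw the prime from an interval $(B/2,B]$. By the first consequence above, such an interval is too short for our problem. Our capacity is related to the packing problem for integers with large pairwise least common multiples; see Schinzel and Szekeres (1959) and Weingartner (2023). Finally, we truncate a random trigonometric polynomial to obtain a bounded function with large Fourier coefficients, as in de Leeuw et al.\ (1977).

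Section \ref{se:setup} introduces the estimators and the capacity. Section \ref{se:key} proves a consistency criterion and the main theorem. Section \ref{se:examples} applies them to the different ways of choosing $b$ and to ratio statistics, and ends with a modification of skip-sampling that removes the obstruction.

\section{Problem setup}\label{se:setup}

Functions of frequency are extended with period $2\pi$. We write $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h$, $\|h\|_r=\langle|h|^r\rangle^{1/r}$ and $\widehat h(n)=\langle he^{-in\cdot}\rangle$; convolutions are normalized in the same way. For $x\in\RR^q$, let $|x|_r=(q^{-1}\sum_j|x_j|^r)^{1/r}$, and let $\bar x$ be the average of the entries. The integer part is $[\cdot]$, the letter $p$ denotes a prime, and $\Omega(b)$ is the number of prime factors of $b$, counted with multiplicity. Constants $C,c>0$ may change from line to line, but never depend on $b$ or $T$.

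\subsection{Skip-sample statistics}

The data $X_1,\ldots,X_T$ come from a series with autocovariances $\gamma_k$ and spectral density $f=\sum_k\gamma_ke^{-ik\cdot}$, subject to the following condition.

\medskip\noindent{\bf Assumption (L)}: $X_t=\EE X_0+\sum_{k\in\ZZ}\psi_k\xi_{t-k}$, where the $\psi_k$ are real and square summable, and the $\xi_t$ are i.i.d.\ with mean zero, variance one and $\eta=\EE\xi_t^4<\infty$. Moreover $\|f\|_2<\infty$, where $f=|\Psi|^2$ and $\Psi=\sum_k\psi_ke^{-ik\cdot}$.
\medskip

This covers every stationary Gaussian series with a square-integrable spectral density. Let $I_N(\lambda)=N^{-1}|\sum_{t=1}^NX_te^{-it\lambda}|^2$ at the nonzero Fourier frequencies $2\pi m/N$, and $I_N(0)=0$. These values do not depend on $\EE X_0$, which we take to be zero.

Fix a real function $g$ of bounded variation such that $g^\star(\lambda)=g(\lambda)+g(-\lambda)$ is not almost everywhere zero. The spectral mean $\theta=\langle gf\rangle$ is estimated by
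\[
\widehat\theta_T=T^{-1}\sum_{-T/2<m\le T/2}g(2\pi m/T)\,I_T(2\pi m/T).
\]
Given $3\le b\le T$, put $q=[T/b]$, $N=bq$, $\omega_j=2\pi j/N$ and $\lambda_{\ell j}=2\pi\ell/b+\omega_j$. The skip-sample statistics of McElroy and Politis (2022) are computed from the first $N$ observations:
\[
\widehat\theta_b^{(j)}=b^{-1}\sum_{\ell=0}^{b-1}a_\ell\,I_N(\lambda_{\ell j}),\quad j=1,\ldots,q,
\qquad\mbox{where}\quad a_\ell=g^\star(2\pi\ell/b)\,{\bf 1}\{1\le\ell\le[b/2]\}.
\]
Their distribution and variance estimators are
\[
L_{b,T}(x)=\frac1q\sum_{j=1}^q{\bf 1}\{\sqrt b(\widehat\theta_b^{(j)}-\widehat\theta_T)\le x\},\qquad
\widehat v_b=\frac bq\sum_{j=1}^q\Big(\widehat\theta_b^{(j)}-\frac1q\sum_{i=1}^q\widehat\theta_b^{(i)}\Big)^2,
\]
and the basic requirement on $b$ is
\begin{equation}\label{eq:bT}
b\to\infty\quad\mbox{and}\quad b/T\to0\quad\mbox{as }T\to\infty .
\end{equation}

Let $w=g^\star{\bf 1}_{[0,\pi]}$ on $(-\pi,\pi]$, so that $\langle wh\rangle=\langle gh\rangle$ for even $h$. Put $v=\langle gg^\star f^2\rangle=\langle w^2f^2\rangle$. Note that for $g=1$, the condition $\|f\|_2<\infty$ is necessary for $v$ to be finite. Under Assumption (L),
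\begin{equation}\label{eq:clt}
\sqrt T(\widehat\theta_T-\theta)\convinlaw{\cal N}\big(0,\,v+(\eta-3)\theta^2\big).
\end{equation}
Results of this type are classical, see Giraitis and Surgailis (1990); the version needed here is verified in Section \ref{se:key}. We call skip-sampling {\it consistent} if $\widehat v_b\to v$ and $L_{b,T}\to{\cal N}(0,v)$ weakly, both in probability. This is the correct target in the tri-spectrum free case $(\eta-3)\theta=0$, which includes all Gaussian series.

\subsection{Divisor capacity}

We will see that spoiling a subsample size $b$ takes energy of order $1/b$, placed at multiples of $b$. One lag can spoil all of its divisors at once, which suggests the following definition.

\begin{Definition}\label{def:cap}
Let $\BB$ be a set of integers in $[1,y]$. A {\rm cover} of $\BB$ up to $y$ is a family of numbers $\mu_n\ge0$, $1\le n\le y$, such that $\sum_{n:\,b|n}\mu_n\ge1/b$ for each $b\in\BB$. The {\rm divisor capacity} $\Capa_y(\BB)$ is the least total mass $\sum_n\mu_n$ of such a cover.
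\end{Definition}

Capacity is monotone and subadditive in $\BB$, nonincreasing in $y$, and at least $1/\min\BB$. By linear programming duality,
\begin{equation}\label{eq:dual}
\Capa_y(\BB)=\max\Big\{\sum_{b\in\BB}\frac{z_b}b:\ z_b\ge0,\ \sum_{b\in\BB,\ b|n}z_b\le1\ \mbox{ for all }1\le n\le y\Big\}.
\end{equation}
Our upper bounds come from the next result. It shows that the integers up to $x$ can be covered about as economically as the primes up to $x$.

\begin{Proposition}\label{prop:cover}
Let $x\ge2$ and $0<\delta\le1$. There are a map $b\mapsto r(b)$ on the integers in $[1,x]$, with range ${\cal R}$, and positive integers $n(r)\le x^{1+\delta}$ for $r\in{\cal R}$, such that
\[
r(b)\le b,\qquad\Omega(r(b))=\Omega(b),\qquad b\mid n(r(b)).
\]
Moreover, with $C$ depending only on $\delta$,
\begin{equation}\label{eq:R}
\sum_{r\in{\cal R}}\frac{(3/2)^{\Omega(r)}}r\le C\qquad\mbox{and}\qquad\#{\cal R}\le\frac{Cx}{\log x}.
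\end{equation}
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:cover}.}
For $i\ge0$, let ${\cal P}_i$ be the set of primes in $(x^{2^{-i-1}},x^{2^{-i}}]$. By Mertens' theorem, $\sum_{p\in{\cal P}_i}1/p\le C$. Choose $i_0$ with $\sum_{i\ge i_0}2^{-i/2}\le\delta$. Put $k_i=[2^{i/4}]$ for $i\ge i_0$, and $k_i=1$ otherwise. Cut ${\cal P}_i$, in increasing order, into groups of $k_i$ consecutive primes, the last group possibly being shorter. Call the smallest member of a group its leader.

Write $b=\prod_ib_i$, where the prime factors of $b_i$ lie in ${\cal P}_i$. If $\Omega(b_i)>k_i$, set $r_i=n_i=b_i$. Otherwise, form $r_i$ by replacing each prime factor of $b_i$ with its leader, and form $n_i$ by replacing it with the product of its whole group. Let $r=\prod r_i$ and $n=\prod n_i$. Since $\Omega(r_i)=\Omega(b_i)$, the integer $n$ is determined by $r$, and the three displayed properties are clear. Either $n_i=b_i$, or else $i\ge i_0$ and $n_i\le x^{k_i^22^{-i}}\le x^{2^{-i/2}}$. Hence $n\le x^{1+\delta}$.

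Let $\sigma_i$ be the sum of the reciprocals of the leaders in a nonempty ${\cal P}_i$. Each leader but the first exceeds all $k_i$ members of the preceding group, so $\sigma_i\le1/\min{\cal P}_i+C/k_i$. Every prime in ${\cal P}_i$ exceeds the square of every prime in ${\cal P}_{i'}$ when $i'\ge i+2$. Therefore $\sum_i1/\min{\cal P}_i\le2$, and $\sum_i\sigma_i\le C$.

Let ${\cal R}'$ consist of the products $\prod r_i$ in which each $r_i$ is composed of primes of ${\cal P}_i$, and either is a product of leaders (possibly empty) or has $\Omega(r_i)\ge k_i$. This set contains ${\cal R}$, and contains $r/p$ whenever $r\in{\cal R}$ and $p\mid r$. Using $3/2=(6/7)(7/4)$, we obtain
\begin{align*}
\sum_{r\in{\cal R}'}\frac{(3/2)^{\Omega(r)}}r
&\le\prod_i\Big\{\prod_{{\rm leaders}\ p\in{\cal P}_i}\Big(1-\frac3{2p}\Big)^{-1}+\Big(\frac67\Big)^{k_i}\prod_{p\in{\cal P}_i}\Big(1-\frac7{4p}\Big)^{-1}\Big\}\\
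&\le\exp\Big\{C\sum_i\big(\sigma_i+(6/7)^{k_i}\big)\Big\}\le C.
\end{align*}
This proves the first bound. For the second we use the standard device of weighting by logarithms. By Chebyshev's estimate,
\[
\sum_{r\in{\cal R}}\sum_{p|r}\log p\le\sum_{m\in{\cal R}'}\ \sum_{p\le x/m}\log p\le Cx\sum_{m\in{\cal R}'}\frac1m\le Cx.
\]
So at most $Cx/\log x$ members of ${\cal R}$ have $\prod_{p|r}p>x^{1/4}$. Every other member is a square times an integer not exceeding $x^{1/4}$, and there are at most $x^{3/4}$ such numbers up to $x$. $\quad\Box$

\begin{Proposition}\label{prop:cap}
Fix $0<\eps<1$, and let the constants depend on $\eps$.
\begin{itemize}
\item[(a)] For $\BB\subset[1,T]$, we have $\Capa_T(\BB)\ge(\log T)^{-1}\sum_{p\in\BB}(\log p)/p$.
\item[(b)] For $2\le B\le B'\le T^{1-\eps}$,
\[
\Capa_T([B,B']\cap\ZZ)\le C\Big(\frac1B+\frac{\log(2B'/B)}{\log T}\Big).
\]
If $B'\ge2B$, the reverse inequality holds with $c$ in place of $C$.
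\item[(c)] The set $\{b\le T^{1-\eps}:\Omega(b)\ge k\}$ has a cover up to $T^{1-\eps/2}$ of mass at most $C(2/3)^k$.
\item[(d)] If $\BB_T\subset[1,T^{1-\eps}]$ and $\Capa_T(\BB_T)\to0$ along a sequence of $T$, then $\Capa_{T^{1-\eps/2}}(\BB_T)\to0$ along that sequence.
\end{itemize}
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:cap}.}
For (a), take $z_p=\log p/\log T$ in (\ref{eq:dual}), and $z_b=0$ when $b$ is not prime. The lower bound in (b) follows from (a) and $\Capa_T(\BB)\ge1/\min\BB$, since $\sum_{x<p\le2x}(\log p)/p\ge c$ for $x\ge1$.

For the upper bound, let $2\le x\le T^{1-\eps}$ and apply Proposition \ref{prop:cover} with $\delta=\eps/2$. The integers $n(r)$ are at most $\min(x^2,T^{1-\eps/2})$. Multiply them together in batches of size $\max(1,[\log T/(2\log x)])$. This gives at most $C(1+x/\log T)$ integers up to $T$, and each $b\le x$ divides one of them. Placing mass $2/x$ on each of them covers $[x/2,x]$ at a cost of $C(1/x+1/\log T)$. Now sum over $x=2^{-i}B'\ge B$, $i\ge0$.

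For (c), take $x=T^{1-\eps}$, and place mass $1/r$ at $n(r)$ for each $r\in{\cal R}$ with $\Omega(r)\ge k$. This is a cover because $1/r(b)\ge1/b$, and (\ref{eq:R}) bounds its mass.

For (d), fix $k$ and put $y=T^{\eps/(4k)}$. Factor each $n\le T$ into blocks as follows. Every prime factor above $y$ forms a block by itself. The other prime factors are multiplied successively into blocks in $(y,y^2]$, with at most one smaller block left over. There are at most $1+4k/\eps$ blocks. If $b\mid n$, $b\le T^{1-\eps}$ and $\Omega(b)<k$, then $b$ divides a product of blocks that is at most $by^{2k}\le T^{1-\eps/2}$.

Given an optimal cover $(\mu_n)$ of $\BB_T$ up to $T$, place mass $\mu_n$ on each product of blocks of $n$ that does not exceed $T^{1-\eps/2}$. Adding the cover from (c) shows that
\[
\Capa_{T^{1-\eps/2}}(\BB_T)\le2^{1+4k/\eps}\Capa_T(\BB_T)+C(2/3)^k.
\]
Let $T\to\infty$, and then $k\to\infty$. $\quad\Box$

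\section{Aliasing: a consistency criterion and the exceptional sets}\label{se:key}

Let $F_N$ be the Fej\'er kernel, so that $\widehat F_N(n)=(1-|n|/N)_+$. We have $0\le F_N(s)\le\pi^2/(Ns^2)$ for $|s|\le\pi$, and $N^{-1}\sum_{\ell,j}F_N(\lambda_{\ell j}-s)=1$ for all $s$. Define $\Lambda[h]\in\RR^q$ by
\[
\Lambda[h]_j=b^{-1}\sum_\ell a_\ell\,(F_N*h)(\lambda_{\ell j}).
\]
Then
\begin{equation}\label{eq:L1}
\EE\widehat\theta_b^{(j)}=\Lambda[f]_j\qquad\mbox{and}\qquad|\Lambda[h]|_1\le C\|h\|_1.
\end{equation}
With $c_n=\widehat{wf}(n)$, define the {\it aliasing vector} $u$ and its energy by
\[
u_j=\sqrt b\sum_{0<|k|<q}(1-|k|/q)\,c_{kb}\,e^{2\pi ikj/q},\qquad A_{b,T}=|u|_2^2.
\]
Note that $\bar u=0$. Parseval's identity and convexity give
\begin{equation}\label{eq:A}
A_{b,T}=b\sum_{k=1}^{q-1}\Big|\Big(1-\frac kq\Big)c_{kb}+\frac kq\,\overline{c_{(q-k)b}}\Big|^2\le2b\sum_{1\le n\le T,\ b|n}|c_n|^2.
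\end{equation}
Finally, put $Y_j=\sqrt b(\widehat\theta_b^{(j)}-\theta)$ and $Z_j=Y_j-\EE Y_j$, and define the nonrandom vector $e$ by
\begin{equation}\label{eq:decomp}
Y=Z+u+e.
\end{equation}
The next two propositions deal with $e$ and $Z$. Neither needs any smoothness of $f$.

\begin{Proposition}\label{prop:mean}
Under Assumption (L), $|e|_2\to0$ along every sequence satisfying (\ref{eq:bT}). Also, $\EE\widehat\theta_T=\theta+o(T^{-1/2})$.
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:mean}.}
Averaging over $\ell$ retains only the Fourier coefficients at multiples of $b$. Thus $b^{-1}\sum_{\ell=0}^{b-1}(F_N*(wf))(\lambda_{\ell j})=\theta+b^{-1/2}u_j$, and
\[
|e_j|\le\sqrt b\,\langle\kappa_jf\rangle,\qquad\mbox{where}\quad\kappa_j(x)=b^{-1}\sum_\ell F_N(\lambda_{\ell j}-x)\,|a_\ell-w(x)|.
\]
For $|s|\le\pi$, the arcs joining $2\pi\ell/b$ to $\lambda_{\ell j}-s$ cover each point at most $C(1+b|s|)$ times. Since $w$ has bounded variation and $a_\ell=w(2\pi\ell/b)$ for $\ell\ne0$,
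\begin{equation}\label{eq:bv}
\sum_\ell|a_\ell-w(\lambda_{\ell j}-s)|\le C(1+b|s|).
\end{equation}
Write $\kappa_j=\sum_{i\ge0}\kappa_{ji}$ by restricting $F_N(s)$ to $|s|\le1/b$ for $i=0$, and to $2^{i-1}/b<|s|\le2^i/b$ for $i\ge1$.

For $i\ge1$, the restricted kernel is at most $Cb/(q4^i)$, and at most $C2^i$ values of $\ell$ contribute at any $x$. Hence $\|\kappa_{ji}\|_\infty\le C/(q2^i)$, while (\ref{eq:bv}) gives $\langle\kappa_{ji}\rangle\le C/N$. It follows that $\|\kappa_{ji}\|_2\le C(qN2^i)^{-1/2}$. These terms together contribute at most $C\|f\|_2/q$ to $|e_j|$.

For $i=0$, eq.~(\ref{eq:bv}) gives $\langle\kappa_{j0}\rangle\le C/b$, and the average $\bar\kappa=q^{-1}\sum_j\kappa_{j0}$ is bounded by $C$. By the Cauchy--Schwarz inequality,
\[
q^{-1}\sum_jb\,\langle\kappa_{j0}f\rangle^2\le C\langle\bar\kappa f^2\rangle .
\]
This tends to zero because $f^2$ is integrable, $\bar\kappa\le C$ and $\langle\bar\kappa\rangle\to0$.

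For the last assertion, use the same estimates with $b=N=T$, $q=1$, zero shift, and $g$ in place of $w$. They give $|\EE\widehat\theta_T-\theta|\le\langle\kappa f\rangle$ for a function $\kappa\ge0$ with $\|\kappa\|_2\le CT^{-1/2}$ and $\langle\kappa\rangle\le CT^{-1}\log T$. Splitting $f$ at the level $T^{1/4}$ shows that $\langle\kappa f\rangle=o(T^{-1/2})$. $\quad\Box$

\begin{Proposition}\label{prop:noise}
Under Assumption (L), eq.~(\ref{eq:clt}) holds. Moreover, let $b$ satisfy (\ref{eq:bT}), let $\phi$ be bounded and Lipschitz, let $\zeta$ be standard normal, and let $x=x^{(T)}\in\RR^q$ be nonrandom. Then
\[
\frac1q\sum_j\big\{\phi(Z_j+x_j)-\EE\phi(\sqrt v\,\zeta+x_j)\big\}\convinp0,\qquad|Z|_2^2\convinp v,\qquad\frac1q\sum_jx_jZ_j=o_P(1)\,|x|_2.
\]
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:noise}.}
Let $\|\cdot\|_{(r)}$ denote the Schatten $r$-norm. We use repeatedly that $\Var(\xi'M\xi)\le C\|M\|_{(2)}^2$ for Hermitian $M$.

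We first replace $\Psi$ by a polynomial. Let $Q$ be the $N\times\infty$ matrix that maps $\xi$ to the unitary DFT of $X_1,\ldots,X_N$. Since $QQ^*$ is unitarily equivalent to the covariance matrix, $\|Q\|_{(4)}^4\le N\sum_k\gamma_k^2=N\|\Psi\|_4^4$. Let $\Phi$ be a fixed Fej\'er mean of $\Psi$. Let $\widetilde Q$ map $\xi$ to the DFT of the circular convolution of $\xi_1,\ldots,\xi_N$ with the coefficients of $\Phi$. The ordinary and circular convolutions differ in a bounded number of coordinates, so
\[
\|Q-\widetilde Q\|_{(4)}\le N^{1/4}\|\Psi-\Phi\|_4+C_\Phi.
\]
Define $\widetilde Z$ like $Z$, with $\widetilde Q$ in place of $Q$. Let $\Pi_j$ be the coordinate projection on the frequencies of the $j$th skip-sample. These projections have disjoint supports. So for any matrix $M$ with $N$ rows,
\[
\sum_j\|\Pi_jM\|_{(4)}^4=\sum_j\|\Pi_jMM^*\Pi_j\|_{(2)}^2\le\|M\|_{(4)}^4.
\]
H\"older's inequality now gives
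\begin{align*}
\EE|Z-\widetilde Z|_2^2&\le\frac CN\sum_j\|\Pi_j(Q-\widetilde Q)\|_{(4)}^2\big(\|\Pi_jQ\|_{(4)}+\|\Pi_j\widetilde Q\|_{(4)}\big)^2\\
&\le\frac CN\|Q-\widetilde Q\|_{(4)}^2\big(\|Q\|_{(4)}+\|\widetilde Q\|_{(4)}\big)^2\le C\|\Psi-\Phi\|_4^2\,\|\Psi\|_4^2+o(1).
\end{align*}
We can make $\|\Psi-\Phi\|_4$ arbitrarily small. It therefore suffices to prove the three limits for $\widetilde Z$, with $v_\Phi=\langle w^2|\Phi|^4\rangle$ in place of $v$.

With $I_N^\xi$ the periodogram of the innovations,
\[
\widetilde Z_j=b^{-1/2}\sum_\ell a_\ell\,|\Phi(\lambda_{\ell j})|^2\,(I_N^\xi(\lambda_{\ell j})-1).
\]
Omit the terms with $\ell\ge[b/2]-1$, at a cost of $O(1/b)$ in mean square, so that all frequencies lie in $(0,\pi)$. Then $\widetilde Z_j=\xi'M_j\xi-{\rm tr}\,M_j$ for real symmetric circulant matrices $M_j$, with $M_iM_j=0$ when $i\ne j$. Uniformly in $j$, the operator norm of $M_j$ is $O(b^{-1/2})$, and $2\|M_j\|_{(2)}^2\to v_\Phi$. Hence $\Var(q^{-1}\sum_jx_j\widetilde Z_j)\le C_\Phi|x|_2^2/q$, which proves the third limit.

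The diagonal entries of $M_j$ are $O(\sqrt b/N)$, so its diagonal part has Hilbert--Schmidt norm $O(q^{-1/2})$ and may be dropped. In particular, $\EE\widetilde Z_j^2\to v_\Phi$ uniformly. By Theorem 5.2 of de Jong (1987), a quadratic form with zero diagonal in i.i.d.\ standardized variables is asymptotically normal if the operator norm of its matrix is negligible relative to the Hilbert--Schmidt norm. Apply this to linear combinations of $M_i$ and $M_j$. Along any sequences of indices $i\ne j$, the pair $(\widetilde Z_i,\widetilde Z_j)$ then converges in law to two independent ${\cal N}(0,v_\Phi)$ variables.

This convergence is consequently uniform over $i\ne j$ in the bounded Lipschitz metric, and the first limit follows by computing its mean square. For the second, apply the first with $x=0$ and $\phi(z)=\min(z^2,K)$. The remainder satisfies $\EE(\widetilde Z_j^2-K)_+\to\EE(v_\Phi\zeta^2-K)_+$ uniformly in $j$, which is small for large $K$.

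Finally, the same approximation with $b=N=T$ and a single projection reduces $\sqrt T(\widehat\theta_T-\EE\widehat\theta_T)$ to $T^{-1/2}\sum_mh(2\pi m/T)(I_T^\xi(2\pi m/T)-1)$, where $h=g^\star|\Phi|^2/2$. By the variance bound, $h$ can in turn be approximated in $L^2$ by a cosine polynomial. What remains is, up to $o_P(1)$, a fixed linear combination of centered and scaled sample autocovariances of $\xi$. By the central limit theorem for finitely dependent sequences, its limit is ${\cal N}(0,2\langle h^2\rangle+(\eta-3)\langle h\rangle^2)$. Together with Proposition \ref{prop:mean}, this gives (\ref{eq:clt}). $\quad\Box$

\begin{Theorem}\label{thm:criterion}
Suppose Assumption (L) holds, and let $b$ be nonrandom and satisfy (\ref{eq:bT}). Then
\[
\widehat v_b=v+A_{b,T}+o_P(1+A_{b,T}).
\]
Skip-sampling is consistent if and only if $A_{b,T}\to0$.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:criterion}.}
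We have $\widehat v_b=|Y|_2^2-\bar Y^2$. By (\ref{eq:decomp}) and the two propositions, $\bar Y=\bar Z+\bar e=o_P(1)$ and $|Y|_2^2=v+|u|_2^2+o_P(1+|u|_2)$. This gives the expansion, and shows that $A_{b,T}\to0$ is necessary. If $A_{b,T}\to0$, then $|Y-Z|_2\to0$. Also $\sqrt b(\widehat\theta_T-\theta)\convinp0$ by (\ref{eq:clt}). The convergence of $L_{b,T}$ follows from Proposition \ref{prop:noise}. $\quad\Box$

\medskip
We now come to the main result. Let ${\cal C}_\theta$ be the set of even, continuous, strictly positive functions $f$ with $\langle gf\rangle=\theta$, equipped with the uniform metric. Here $\theta$ is any fixed value for which this set is nonempty. Being open in a complete metric space, ${\cal C}_\theta$ is a Baire space.

\begin{Theorem}\label{thm:main}
(a) Suppose Assumption (L) holds, and let $B_T\to\infty$. There are sets ${\cal E}_T\subset[1,T]$ with $\Capa_T({\cal E}_T)\to0$ such that skip-sampling is consistent along every nonrandom sequence with $b\ge B_T$, $b=o(T)$ and $b\notin{\cal E}_T$.

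(b) Conversely, let $0<\eps<1$, and let $\BB_T\subset[3,T^{1-\eps}]$ be nonempty sets of integers. Suppose $\Capa_T(\BB_T)\to0$ as $T\to\infty$ in an infinite set ${\cal T}$. Then, for every $f$ in a dense $G_\delta$ subset of ${\cal C}_\theta$, the Gaussian series with spectral density $f$ satisfies
\begin{equation}\label{eq:fail}
\min_{b\in\BB_T}\widehat v_b\convinp\infty\qquad\mbox{and}\qquad\max_{b\in\BB_T}\{L_{b,T}(x)-L_{b,T}(-x)\}\convinp0\quad\mbox{for all }x>0,
\end{equation}
along a subsequence of ${\cal T}$ that depends on $f$.
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:main}.}
For (a), put $\delta_T=T^{-1}+(\sum_{n\ge B_T}|c_n|^2)^{1/2}$, which tends to zero because $wf\in L^2$. Let ${\cal E}_T=\{b\in[B_T,T]:A_{b,T}>\delta_T\}$. By (\ref{eq:A}), the masses $\mu_n=2|c_n|^2/\delta_T$ for $B_T\le n\le T$ form a cover of ${\cal E}_T$. Its total mass is at most $2\delta_T$. Outside ${\cal E}_T$, Theorem \ref{thm:criterion} applies.

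We prove (b) in four steps. All $o(1)$ terms are uniform in $b\in\BB_T$. Note that $\min\BB_T\to\infty$, $N\ge T/2$ and $q\ge[T^\eps]$.

\medskip\noindent{\it Step 1: periodic perturbations.}
Since $g^\star\ne0$, there is a cosine polynomial $\chi$ with $\langle g\chi\rangle=1$. Define
\begin{equation}\label{eq:S}
Sh=\chi\cdot(h-\langle g\chi h\rangle).
\end{equation}
Then $\langle g\,Sh\rangle=0$ and $\|Sh\|_\infty\le C\|h\|_\infty$, while (\ref{eq:L1}) gives $|\Lambda[Sh]|_1\le C\|h\|_1$.

Let $G$ be a cosine polynomial whose frequencies are positive multiples of $b$ not exceeding $T^{1-\eps/4}$. Write $G(\omega)$ for the vector with entries $G(\omega_j)$. We claim that for large $T$,
\begin{equation}\label{eq:periodic}
|G(\omega)|_2=\|G\|_2\qquad\mbox{and}\qquad|\Lambda[SG]-G(\omega)|_1\le C(b^{-1}+T^{-\eps/4})\|G\|_2.
\end{equation}
The equality is the discrete Parseval identity. For the inequality, note that $F_N*(\chi G)-\chi G$ has degree below $N/2$. Its root mean square over the $\lambda_{\ell j}$ thus equals its $L^2$ norm, which is at most $CT^{-\eps/4}\|G\|_2$. Next, $G$ has period $2\pi/b$ and $\langle w\chi\rangle=1$, so
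\[
b^{-1}\sum_\ell a_\ell\,(\chi G)(\lambda_{\ell j})=G(\omega_j)\,(1+O(1/b)).
\]
Lastly, $|\langle g\chi G\rangle|\le C\|G\|_2/b$, because $\widehat{g\chi}(n)=O(1/|n|)$. This proves (\ref{eq:periodic}).

\medskip\noindent{\it Step 2: a random spectral density.}
Fix an integer $K\ge1$. Say that $f$ {\it spoils} $b$ if $\sqrt b\,|\Lambda[f]_j-\theta|\le K$ for at most $q/K$ indices $j$. Let ${\cal U}_K$ consist of those $f\in{\cal C}_\theta$ that spoil every $b\in\BB_T$, for some $T\in{\cal T}$ with $T\ge K$. This set is open, and we will show that it is dense.

Fix $f_0\in{\cal C}_\theta$ and a small $t>0$, and let $\tau(x)=\max(-t,\min(x,t))$. By Proposition \ref{prop:cap}(d), $\BB_T$ has a cover $(\mu_n)$ up to $T^{1-\eps/2}$ whose mass $\nu$ tends to zero. Put $R=[T^{\eps/4}]$ and $H=8K(K+1)$. With independent standard normal variables $\zeta_{n,r}$, define
\[
W(\lambda)=H\sum_n\sum_{r=1}^R\sqrt{2\mu_n/R}\ \zeta_{n,r}\cos(nr\lambda),\qquad f=f_0+S\tau(W).
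\]
For small $t$, every realization of $f$ belongs to ${\cal C}_\theta$ and lies within $Ct$ of $f_0$. Since $\EE\|W\|_2^2=H^2\nu$, we have $\PP(\|W\|_2>\nu^{1/4})\to0$. In Step 3 we show that, for large $T$ and each $b\in\BB_T$,
\begin{equation}\label{eq:oneb}
\PP\big(\|W\|_2\le\nu^{1/4}\mbox{ and $f$ does not spoil }b\big)\le2e^{-cR},
\end{equation}
where $c$ depends only on $K$. As $Te^{-cR}\to0$, a union bound then provides a realization that spoils all of $\BB_T$. So ${\cal U}_K$ is dense.

\medskip\noindent{\it Step 3: spoiling one subsample size.}
Fix $b\in\BB_T$. Let $(\widetilde\mu_n)$ be the restriction of $(\mu_n)$ to the multiples of $b$, normalized to have mass one. The covering property says that $\widetilde\mu_n/b\le\mu_n$. Splitting the variances, we may therefore realize $W$ as
\[
W=W'+Hb^{-1/2}G,\qquad G(\lambda)=\sum_{k\ge1}\sqrt{2s_k}\,\zeta_k\cos(kb\lambda),\qquad s_k=\frac1R\sum_{n,\ r\le R:\ nr=kb}\widetilde\mu_n,
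\]
where the $\zeta_k$ are i.i.d.\ standard normal and independent of $W'$. Here $\sum_ks_k=1$, and $s_k=0$ for $kb>T^{1-\eps/4}$. Also $s_k\le1/R$, since each $n$ occurs at most once in the sum defining $s_k$.

We use the Gaussian concentration inequality: an $L$-Lipschitz function of independent standard normals exceeds its mean by more than $a$ with probability at most $\exp\{-a^2/(2L^2)\}$. The function $\|G\|_2=(\sum s_k\zeta_k^2)^{1/2}$ is $R^{-1/2}$-Lipschitz with mean at most one. Thus $\PP(\|G\|_2>2)\le e^{-R/2}$.

Suppose that $\|G\|_2\le2$ and $\|W\|_2\le\nu^{1/4}$, so that also $\|W'\|_2=o(1)$. Put $\Delta=\tau(W)-\tau(W')-Hb^{-1/2}G$. Then $|\Delta|\le Hb^{-1/2}|G|$ everywhere, and $\Delta=0$ wherever $|W|\le t$ and $|W'|\le t$. By the Cauchy--Schwarz and Chebyshev inequalities,
\[
\sqrt b\,\|\Delta\|_1\le H\|G\|_2\,(\|W\|_2+\|W'\|_2)/t=o(1).
\]
Let $x=\sqrt b\,(\Lambda[f_0+S\tau(W')]-\theta)$, a vector that depends on $W'$ alone. On the event under consideration, Step 1 gives
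\begin{equation}\label{eq:linear}
\big|\sqrt b\,(\Lambda[f]-\theta)-x-HG(\omega)\big|_1=o(1).
\end{equation}

Take a $1$-Lipschitz $\phi$ with ${\bf 1}_{[-K,K]}\le\phi\le{\bf 1}_{[-K-1,K+1]}$, and set $V=q^{-1}\sum_j\phi(x_j+HG(\omega_j))$. We have
\[
\Var G(\omega_j)=1+\sum_ks_k\cos(4\pi kj/q).
\]
For large $T$ only $k<q/4$ occur, so the last sum has mean square $\frac12\sum s_k^2\le1/(2R)$ over $j$. Hence $\Var G(\omega_j)\ge1/2$ for all but a fraction $2/R$ of the indices. For those indices the density of $HG(\omega_j)$ is at most $1/(H\sqrt\pi)$. Therefore, for large $T$,
\[
\EE[V\mid W']\le\frac2R+\frac{2K+2}{H\sqrt\pi}\le\frac1{4K}.
\]
By the equality in (\ref{eq:periodic}), $V$ is an $HR^{-1/2}$-Lipschitz function of $(\zeta_k)$. So $\PP(V>1/(2K))\le e^{-cR}$.

If $V\le1/(2K)$ and (\ref{eq:linear}) holds, then the fraction of indices with $\sqrt b\,|\Lambda[f]_j-\theta|\le K$ is at most $1/(2K)+o(1)$. In that case $f$ spoils $b$, which proves (\ref{eq:oneb}).

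\medskip\noindent{\it Step 4: the data.}
By Baire's theorem, $\bigcap_K{\cal U}_K$ is a dense $G_\delta$ set. Fix $f$ in it, and let $T_K\ge K$ be the corresponding sample sizes. From now on, probabilities refer to the Gaussian series with spectral density $f$.

Let $\sigma\in\{-1,1\}^q$. Diagonalizing the quadratic form, we can write $\sum_j\sigma_jZ_j=b^{-1/2}\sum_{m=1}^Nt_m(\zeta_m^2-1)$, with i.i.d.\ standard normal $\zeta_m$ and $|t_m|\le C_0=\sup|w|\cdot\sup f$. Recall that $\EE e^{s(\zeta^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. Summing over $\sigma$ yields $\EE e^{q|Z|_1}\le2^qe^{2C_0^2q}$ for large $b$. Consequently
\[
\PP\Big(\max_{b\in\BB_T}|Z|_1>2C_0^2+2\Big)\le Te^{-[T^\eps]}\to0.
\]
Outside this event, at $T=T_K$ and for every $b\in\BB_T$, the fraction of indices with $|Y_j|\le K/2$ is at most $1/K+2|Z|_1/K\le C/K$. Since $\max_b\sqrt b\,|\widehat\theta_T-\theta|\convinp0$, the second part of (\ref{eq:fail}) follows.

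Proposition \ref{prop:mean} holds along every sequence, and hence uniformly over $\BB_T$. Thus $|\bar Y|\le|Z|_1+|e|_2\le C$ outside the same event. It follows that $\widehat v_b=|Y|_2^2-\bar Y^2\ge(1-C/K)K^2/4-C$ for all $b\in\BB_T$, which gives the first part. $\quad\Box$

\begin{Remark}\rm
The series in Theorem \ref{thm:main}(b) present no difficulty in the time domain. A Gaussian series with a continuous positive spectral density is strongly mixing (Kolmogorov and Rozanov, 1960). By (\ref{eq:clt}) and the theorem of Politis and Romano (1994), the block subsampling distribution is therefore consistent for every sequence satisfying (\ref{eq:bT}). In contrast, (\ref{eq:fail}) says that symmetric skip-sampling confidence intervals are too long by a factor that tends to infinity along the subsequence.
\end{Remark}

\section{Examples of subsample size selection}\label{se:examples}

\subsection{Nonrandom subsample sizes}

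We first determine how far the weight in Assumption (B) of McElroy and Politis (2022) can be lowered. For linear processes, part (a) below also dispenses with their covariance condition and with $b=o(\sqrt T)$.

\begin{Corollary}\label{cor:fixed}
(a) Suppose Assumption (L) holds and $\sum_{k>n}\gamma_k^2=o(1/n)$, as is the case when $\sum_{k\ge1}k^{1/2}|\gamma_k|<\infty$. Then skip-sampling is consistent for every nonrandom sequence satisfying (\ref{eq:bT}).

(b) Given any such sequence and any $a>0$, there is a Gaussian series with continuous positive $f$ such that
\[
\sum_{k>n}\gamma_k^2=O(1/n),\qquad\sum_{k\ge1}k^r|\gamma_k|<\infty\quad\mbox{for all }r<1/2,
\]
and the following holds in probability along a subsequence: $\widehat v_b\to v+a^2/2$, and $L_{b,T}$ converges weakly to the law of $\sqrt v\,\zeta+a\cos U$. Here $\zeta$ is standard normal, and $U$ is independent of $\zeta$ and uniform on $[0,2\pi]$.
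\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:fixed}.}
The aliasing vector is linear in $f$; write it as $u[f]$. By (\ref{eq:A}), $|u[h]|_2\le C\sqrt b\,\|h\|_2$ for every real $h$. If $h$ has degree at most $b/2$, then $\widehat w(n)=O(1/|n|)$ gives $|\widehat{wh}(kb)|\le C(kb)^{-1}\sum_m|\widehat h(m)|$ for $k\ge1$. Splitting a general $h$ at degree $b/2$, we get
\begin{equation}\label{eq:split}
|u[h]|_2\le Cb^{-1/2}\sum_{|m|\le b/2}|\widehat h(m)|+C\Big(b\sum_{|m|>b/2}|\widehat h(m)|^2\Big)^{1/2}.
\end{equation}
For $h=f$, the first term tends to zero because $(\gamma_m)$ is square summable. The second does so by the hypothesis of (a). Now apply Theorem \ref{thm:criterion}.

For (b), choose a subsequence of sample sizes whose subsample sizes satisfy $b_{i+1}\ge b_i^2$. With $S$ as in (\ref{eq:S}), set
\[
f=1+S\Big(a\sum_{i\ge1}b_i^{-1/2}\cos(b_i\,\cdot)\Big),
\]
taking $b_1$ so large that $f>0$. Apart from finitely many lags, $\gamma_k$ vanishes unless $|k|$ is within a fixed distance of some $b_i$, where it is $O(b_i^{-1/2})$. This gives the two summability properties.

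Let $b=b_i$ and $h=ab^{-1/2}\chi\cos(b\,\cdot)$. Then $|u[f-h]|_2\to0$ by (\ref{eq:split}). For $k\ge1$,
\[
\sqrt b\,\widehat{wh}(kb)=\frac a2\big\{\widehat{w\chi}((k-1)b)+\widehat{w\chi}((k+1)b)\big\}=\frac a2\,{\bf 1}\{k=1\}+O\Big(\frac1{kb}\Big).
\]
So $u[f]$ differs from the vector $(a\cos(2\pi j/q))_j$ by $o(1)$ in the norm $|\cdot|_2$. Theorem \ref{thm:criterion} gives the limit of $\widehat v_b$. The limit of $L_{b,T}$ follows from (\ref{eq:decomp}) and Propositions \ref{prop:mean} and \ref{prop:noise}. $\quad\Box$

\subsection{Random and data-driven subsample sizes}

Randomizing $b$ can remove the need for smoothness altogether. In the range $b\le T^{1-\eps}$, Theorem \ref{thm:main} identifies all the randomizations that do so.

\begin{Corollary}\label{cor:random}
Let $b_T\le T^{1-\eps}$ be random and independent of the data, with $b_T\convinp\infty$. The following are equivalent.
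\begin{itemize}
\item[(i)] Skip-sampling is consistent for every series satisfying Assumption (L).
\item[(ii)] For every Gaussian series with $f\in{\cal C}_\theta$, at least one of $\widehat v_b$ and $L_{b,T}$ is consistent.
\item[(iii)] $\PP(b_T\in\BB_T)\to0$ for all sets $\BB_T\subset[1,T]$ with $\Capa_T(\BB_T)\to0$.
\end{itemize}
These conditions imply that $\Omega(b_T)=O_P(1)$, and that every subsequential limit law of $\log b_T/\log T$ is absolutely continuous. For any $0<\alpha<\beta\le1-\eps$, they are satisfied by the rule
\begin{equation}\label{eq:prime}
\PP(b_T=p)\ \propto\ \frac{\log p}p,\qquad p\mbox{ prime},\quad T^\alpha\le p\le T^\beta.
\end{equation}
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:random}.}
Clearly (i) implies (ii). If (iii) fails, there are sets $\BB_T\subset[3,T^{1-\eps}]$ of vanishing capacity with $\PP(b_T\in\BB_T)\ge c$ for infinitely many $T$. Theorem \ref{thm:main}(b) then contradicts (ii).

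Assume (iii), and choose $B_T\to\infty$ with $\PP(b_T<B_T)\to0$. The convergence in Theorem \ref{thm:main}(a) holds along every sequence, so it is uniform over $b\in[B_T,T^{1-\eps}]\setminus{\cal E}_T$. By (iii), $b_T$ lies in this set with probability tending to one. Conditioning on $b_T$ gives (i).

By Proposition \ref{prop:cap}(c), condition (iii) implies $\PP(\Omega(b_T)\ge k_T)\to0$ for every $k_T\to\infty$. This means that $\Omega(b_T)=O_P(1)$.

Next, suppose that a limit law of $\log b_T/\log T$ gives mass $c>0$ to a compact Lebesgue null set. Cover that set by a finite union $U_i$ of open intervals of total length at most $1/i$. By Proposition \ref{prop:cap}(b), the set $\{b\in[B_T,T^{1-\eps}]:\log b/\log T\in U_i\}$ has capacity at most $C/i+o(1)$. Along the subsequence it contains $b_T$ with probability at least $c-o(1)$. Letting $i\to\infty$ slowly contradicts (iii).

Finally, by Mertens' theorem the normalizing sum in (\ref{eq:prime}) is $(\beta-\alpha)\log T+O(1)$. Proposition \ref{prop:cap}(a) then gives $\PP(b_T\in\BB)\le C\Capa_T(\BB)$ for all $\BB$, which implies (iii). $\quad\Box$

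\begin{Remark}\rm
Both features of (\ref{eq:prime}) matter. A random prime from $[T^\beta,2T^\beta]$ fails, because $\log b_T/\log T$ has a degenerate limit. A random integer from $[T^\alpha,T^\beta]$ with weights $1/b$ also fails, because the integers with a bounded number of prime factors have density zero.
\end{Remark}

In practice, one often fixes a set of candidates and lets the data choose among them. For consistency over all spectral densities, the data turn out to be of no help.

\begin{Corollary}\label{cor:data}
Let $\BB_T\subset[3,T^{1-\eps}]$ be nonempty sets of integers with $\min\BB_T\to\infty$. If $\liminf\Capa_T(\BB_T)>0$, then some random choice of $b\in\BB_T$, independent of the data, is consistent for every series satisfying Assumption (L). Otherwise, there is a Gaussian series with $f\in{\cal C}_\theta$ for which no selection of $b\in\BB_T$ is consistent, even one that uses both the data and $f$.

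For $\BB_T=[B_T,B_T']\cap\ZZ$, the first alternative holds if and only if
\[
\liminf_{T\to\infty}\frac{\log(B_T'/B_T)}{\log T}>0 .
\]
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:data}.}
Let $(z_b)$ attain the maximum in (\ref{eq:dual}) for $\BB_T$, and choose $b$ with probability $z_b/\{b\Capa_T(\BB_T)\}$. Applying (\ref{eq:dual}) again gives $\PP(b\in{\cal E})\le\Capa_T({\cal E})/\Capa_T(\BB_T)$ for every ${\cal E}\subset[1,T]$. So Corollary \ref{cor:random}(iii) holds in the first case. The second case is Theorem \ref{thm:main}(b), and the last assertion follows from Proposition \ref{prop:cap}(b). $\quad\Box$

\subsection{Ratio statistics}

Let $g_1$ and $g_2$ be real functions of bounded variation, and let $\rho=\langle g_1f\rangle/\langle g_2f\rangle$ with $\langle g_2f\rangle\ne0$. Define $\widehat\rho_T$ and $\widehat\rho_b^{(j)}$ as the ratios of the corresponding estimators, taking the value zero if the denominator vanishes. Form $L_{b,T}$ and $\widehat v_b$ from these ratios. Put $g=g_1-\rho g_2$, so that $\theta=0$, and assume as before that $g^\star\ne0$. For an autocorrelation, $g_1=\cos(k\,\cdot)$ and $g_2=1$.

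\begin{Corollary}\label{cor:ratio}
(a) Suppose Assumption (L) holds, together with either the conditions of Corollary \ref{cor:fixed}(a) or the equivalent conditions of Corollary \ref{cor:random}. Then $L_{b,T}$ converges weakly in probability to ${\cal N}(0,v/\langle g_2f\rangle^2)$, the limit law of $\sqrt T(\widehat\rho_T-\rho)$. If $|g_1^\star|\le Cg_2^\star$, then also $\widehat v_b\convinp v/\langle g_2f\rangle^2$.

(b) Suppose $g_2\ge0$ and $\langle g_2\rangle>0$, and fix $\rho$ such that ${\cal C}_0$ is nonempty. Then the assertion about $L_{b,T}$ in Theorem \ref{thm:main}(b) holds for the ratio statistic.
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:ratio}.}
Let $D_j$ be the denominator of $\widehat\rho_b^{(j)}$, and put $d=\langle g_2f\rangle$ and $Y_j'=\sqrt b(D_j-d)$. When $D_j\ne0$, we have $\sqrt b(\widehat\rho_b^{(j)}-\rho)=Y_j/D_j$. The limit law of $\widehat\rho_T$ follows from (\ref{eq:clt}) with $\theta=0$.

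In (a), the aliasing energies of both $g$ and $g_2$ tend to zero in probability. Hence the empirical laws of $Y$ and $Y'$ converge in probability, together with their second moments. For $0<\delta<|d|/2$, let $J=\{j:|D_j-d|>\delta\}$. Then $\#J/q\convinp0$, which gives the limit of $L_{b,T}$.

By uniform integrability, $q^{-1}\sum_{j\in J}(Y_j^2+Y_j'^2)\convinp0$. Since $Y_j'^2>b\delta^2$ on $J$, it follows that $b\,\#J/q\convinp0$. If $|g_1^\star|\le Cg_2^\star$, the ratios are bounded, so the indices in $J$ contribute $o_P(1)$ to the mean square of $\sqrt b(\widehat\rho_b^{(j)}-\rho)$. Letting $\delta\to0$ shows that this vector differs from $Y/d$ by $o_P(1)$ in the norm $|\cdot|_2$. This gives the limit of $\widehat v_b$.

For (b), Parseval's identity gives $q^{-1}\sum_j|D_j|\le CT^{-1}\sum_{t=1}^TX_t^2=O_P(1)$, uniformly in $b$. Also, $D_j>0$ almost surely for large $b$. The claim now follows from the bound on the fraction of small $|Y_j|$ in Step 4 of the proof of Theorem \ref{thm:main}. $\quad\Box$

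\subsection{Randomly shifted skip-samples}

The arithmetic obstruction disappears if the lattice structure is given up. The remedy is familiar from survey sampling, where stratification protects a systematic sample from periodicity; see Madow and Madow (1944). Let $\sigma_0,\ldots,\sigma_{b-1}$ be i.i.d.\ uniform on $\{1,\ldots,q\}$, independent of the data. In the definition of $\widehat\theta_b^{(j)}$, replace $\lambda_{\ell j}$ by $\lambda_{\ell,j+\sigma_\ell}$, with the second index reduced modulo $q$ to $\{1,\ldots,q\}$.

\begin{Corollary}\label{cor:shift}
Under Assumption (L), the shifted method is consistent for every nonrandom sequence satisfying (\ref{eq:bT}).
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:shift}.}
The proof of Proposition \ref{prop:noise} uses only that the skip-samples are disjoint, and that each takes one frequency from each cell $(2\pi\ell/b,2\pi(\ell+1)/b]$. So it applies conditionally on the shifts, uniformly in their values.

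Let $m_j$ be the conditional mean of the $j$th statistic. The average $\bar m$ is unaffected by the shifts, so $\sqrt b(\bar m-\theta)=\bar e\to0$. Write $f_{\ell j}=(F_N*f)(\lambda_{\ell j})$, and let $\bar f_\ell$ be its average over $j$. By independence of the shifts,
\[
b\,\EE|m-\bar m|_2^2=N^{-1}\sum_{\ell,j}a_\ell^2\,(f_{\ell j}-\bar f_\ell)^2.
\]
The right side is a squared seminorm of $f$, bounded by $C\|f\|_2^2$ because $(F_N*f)^2\le F_N*f^2$. It tends to zero for continuous $f$, and hence for all $f\in L^2$. The proof of Theorem \ref{thm:criterion} now applies with $u=0$. $\quad\Box$

\begin{Remark}\rm
Theorem \ref{thm:main}(b), and with it the almost-prime requirement, is proved only for $b\le T^{1-\eps}$. For $b=T^{1-o(1)}$, Theorem \ref{thm:criterion} and Corollaries \ref{cor:fixed} and \ref{cor:shift} still apply, but we have not characterized the valid random choices. Nor have we treated nonlinear processes in the positive results.
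\end{Remark}

\end{document}
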